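\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{fact}{\bf Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Blind Federated Learning Over-the-Air:\\ A Square-Root Law for the Energy Gain of Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

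\begin{abstract}
This paper determines how much energy superposition can save in one round of federated learning when the devices have no channel knowledge. With $K$ devices, $M\le K$ server antennas and Rayleigh fading, the largest saving over orthogonal access is of order $\sqrt{K/M}$. For every code and every sum of updates computed from independent data, orthogonal access with the same encoders and $\sqrt{1+(K-1)/M}$ times the energy has no larger mean squared error. This factor is attained up to a constant when the server evaluates a linear model that the devices do not know, and must recover a fixed fraction, below one half, of the variance of the aggregate. A polynomial gain also occurs in training. We give a one-round regression problem with heterogeneous devices in which blind transmission to one antenna attains the order of the pooled-data risk with constant energy per device. Every one-round scheme that conveys separate descriptions, analog or digital, needs $\Omega(\sqrt{K/\ln K})$ times more energy. In contrast, dithered lattice transmission of independent symmetric updates saves no energy, whatever the receiver.
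\end{abstract}

\section{Introduction}
Over-the-air computation lets the devices of a federated learning (FL) system \cite{mcmahan} transmit at the same time, so that the channel performs the aggregation. If the $K$ devices compensate their channels, their signals add coherently, and the uplink can use $K$ times less energy than orthogonal access. Such coherent addition is also what allows analog schemes to outperform every scheme that separates source and channel coding \cite{gv,ng,lbo}.

Compensation requires channel state information at the transmitters (CSIT), which simple devices often lack. Blind schemes leave all channel processing to the server \cite{amiri,tutorial}. The compute-update scheme \texttt{FedCPU} of Azimi-Abarghouyi and Varshney \cite{fedcpu} also relaxes the target. Its devices send lattice-quantized updates, and its server accepts a nonnegative integer combination chosen to suit the channel. In their experiments it comes close to an ideal orthogonal benchmark.

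This raises a more basic question. Suppose that we may choose any code, any receiver and any aggregation weights. How much of the advantage of superposition survives without CSIT, and for which learning problems? Random phases destroy coherent addition, so one may expect that almost nothing survives. We show that in the most favorable problems a polynomial advantage remains, and we find its order.

\subsection{Prior Work}
Without CSIT, sums can be estimated by many-antenna combining \cite{amiri}, from received energies \cite{gs,dahl}, or from the histogram of quantized values \cite{mt,tbma}. These works analyze particular signal families. For lattice compute-and-forward, the limits caused by non-integer channels and by many users are studied in \cite{nw,shmuel}. The advantages over all digital schemes proved in \cite{gv,ng,lbo} use coherent channels. To our knowledge, neither a polynomial advantage of this kind for blind devices nor a bound on it for all codes and aggregation tasks has been published.

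We use several earlier ideas. Fitting a model to randomly mixed samples is known as compressed regression \cite{zlw}, and mixing samples over the air was proposed for privacy in \cite{airmix}. Our data model is a noisy form of the Boolean hidden matching problem \cite{bjk,gkkrw}, and the Fourier estimate in Appendix A follows \cite{gkkrw}. Our receiver was suggested by the quantum protocol for that problem and its optical form \cite{al}, although nothing quantum is used here. Passing from Fisher information to risk under communication constraints is standard \cite{bho}. The projection step in Appendix B is in the spirit of variance-drop inequalities \cite{mb}.

\subsection{Key Contributions}
All results concern one uplink round with block fading that is independent across devices.

\textit{A Polynomial Gain Without Channel Knowledge:} We consider a regression problem in dimension $d\le c_0K/\ln K$, with one antenna and Rayleigh fading. A simple blind scheme attains risk $10/K$, the order attained with pooled data, using total energy $2K$ and $2K$ channel uses (Theorem 1). At this energy, every scheme based on separate descriptions has risk $\Omega(\sqrt d/K)$ (Theorem 2).

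\textit{A Converse for All Codes:} For any sum of updates computed from independent data, orthogonal access can match any blind scheme after an explicit increase in energy (Theorem 3). The factor is at most $\sqrt K$ for any sign-symmetric fading, and it is $\sqrt{1+(K-1)/M}$ for Rayleigh fading. The same comparison holds for Fisher information in regular parametric problems.

\textit{The Square-Root Law:} For Rayleigh fading, $M\le K$ and any fixed accuracy below $1/2$, the largest energy gain over all aggregation tasks is $\Theta(\sqrt{K/M})$ (Theorem 4). The task that attains it has a model known only to the server.

\textit{System Insights:} The gain comes from the part of the receiver that is even in the noise. Encoders that are odd in symmetric data cannot use this part. They save no energy under sign-symmetric fading, and they include the encoder of \texttt{FedCPU} (Corollary 3).

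\section{System Model}
\subsection{Setup}
There are $K\ge2$ single-antenna devices and a server with $M$ antennas. Device $k$ holds data $\xi_k$ and sends $\bx_k\in\mathbb C^n$. The server receives
\begin{equation}\label{mac}
\mathbf Y=\sum_{k=1}^K\bh_k\bx_k^\top+\bZ\in\mathbb C^{M\times n},
\end{equation}
where $\bZ$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The channels $\bh_k\in\mathbb C^M$ are nonzero, independent of each other, and independent of the data and noise. \emph{Rayleigh fading} means that their entries are i.i.d.\ $\mathcal{CN}(0,1)$. We write $g_k=\|\bh_k\|$ and $\hat\bh_k=\bh_k/g_k$.

In a \emph{blind scheme}, $\bx_k$ is any function of $\xi_k$, private randomness, and common randomness $U$ that is independent of everything else. The server knows $U$ and may know all channels. The length $n$ is unrestricted, and the cost is the total received energy
\begin{equation}
\En=\sum_k\E\{g_k^2\|\bx_k\|^2\}.
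\end{equation}
In \emph{orthogonal access}, each device has its own channel uses. After matched combining, the server has $g_k\bx_k+\mathbf z_k$ for every $k$, with independent standard noises $\mathbf z_k$. Information is measured in nats.

\begin{definition}
In a \emph{separated scheme}, the uplink gives the server only $U$ and descriptions $V_1,\dots,V_K$. Each $V_k$ is generated from $(\xi_k,U)$ with its own independent randomness. The rate is $R=\sum_kI(\xi_k;V_k|U)$.
\end{definition}

This class contains orthogonal access with any analog or digital code, where $V_k$ includes $\bh_k$. It also contains digital separation, in which the $V_k$ are messages delivered without error at a total rate within the sum capacity of \eqref{mac}. In both cases the Gaussian capacity formula gives
\begin{equation}\label{rate}
R\le\En .
\end{equation}
For $M=1$, Rayleigh fading and average power $\text{SNR}$ per device, it also gives $R\le n\ln(1+K\,\text{SNR})$.

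\subsection{Learning Problems}
In an \emph{aggregation task}, the server holds a random model $\bw$ that the devices do not know. The data $\xi_1,\dots,\xi_K$ are independent given $\bw$. The server wants
\begin{equation}
S=\sum_{k=1}^K\phi_k(\xi_k,\bw),
\end{equation}
where the updates $\phi_k$ are square-integrable vectors, such as losses or gradients. A constant $\bw$ describes a round in which the model has been broadcast. The \emph{accuracy} of an estimate $\hat S$ is
\begin{equation}
\gamma=1-\frac{\E\|\hat S-S\|^2}{\E\|S-\E\{S|\bw\}\|^2}.
\end{equation}

\begin{remark}
This criterion covers channel-dependent weights. For i.i.d.\ centered updates, the best multiple of $\sum_ka_k\phi_k/\mathbf 1^\top\mathbf a$ has $\gamma K=1/\E\{\|\mathbf a\|^2/(\mathbf 1^\top\mathbf a)^2\}$. Thus $\gamma K$ is the reciprocal of the mean of the weight metric minimized in \cite{fedcpu}.
\end{remark}

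Our \emph{regression problem} is the following. Device $k$ holds one sample $\xi_k=(\bu_k;\bv_k)\in\{\pm1\}^{2d}$. The input $\bu_k$ is uniform, and the output has entries
\begin{equation}\label{model}
v_{k,i}=\theta_k\,\eta_{k,i}\,(\bW\bu_k)_i,\qquad i=1,\dots,d.
\end{equation}
Here $\bW$ is a signed permutation matrix. The signs $\eta_{k,i}$ have mean $1/2$ and model label noise. The sign $\theta_k$ has mean $\beta$ and makes the devices heterogeneous. All inputs and signs are independent.

The population least-squares matrix is $\bT=\E\{\bv_k\bu_k^\top\}=\frac\beta2\bW$. Neither the devices nor the server know $\bW$ or $\beta\in[1/4,3/4]$. The \emph{risk} of an estimate is $\E\|\hat\bT-\bT\|_F^2/d$. We will use
\begin{equation}\label{phi}
\phi_k=\frac1d\bv_k^\top\bW\bu_k=\frac{\theta_k}{d}\sum_i\eta_{k,i},
\end{equation}
which has mean $\beta/2$ and satisfies $|\phi_k|\le1$.

\subsection{Analytic Preliminaries}
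\begin{fact}[Hermite expansion \cite{janson}]
A square-integrable function of a standard Gaussian vector $\zeta$ has an orthogonal expansion $f=\sum_{r\ge0}f_r$ by Hermite degree, with $f_r(-\zeta)=(-1)^rf_r(\zeta)$. If $\zeta'$ is an independent copy and $0\le t\le1$, then
\begin{equation}\label{mehler}
\E\{f_r(t\zeta+\sqrt{1-t^2}\,\zeta')\,|\,\zeta\}=t^rf_r(\zeta).
\end{equation}
A term of degree $r$ in an orthogonal projection of a Gaussian vector has degree $r$ in the whole vector. Complex vectors are treated as real vectors of twice the length.
\end{fact}

\begin{fact}[Hypercontractivity \cite{odonnell}]
Let $f$ be a real function on a Boolean cube with uniform measure, and let $w_r$ be the sum of its squared Fourier coefficients of degree $r$. Then $\sum_r\epsilon^rw_r\le\|f\|_{1+\epsilon}^2$ for $0\le\epsilon\le1$.
\end{fact}

\begin{fact}[van Trees inequality \cite{gl}]
Let $\beta$ have density $4\cos^2(2\pi(\beta-\frac12))$ on $[1/4,3/4]$, whose Fisher information is $16\pi^2<158$. If an observation has a likelihood that is absolutely continuous in $\beta$ and has Fisher information $J(\beta)$, then every estimator satisfies $\E(\hat\beta-\beta)^2\ge1/(\E J(\beta)+158)$.
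\end{fact}

The \emph{Bayes risk} is the risk under this prior with an independent uniform $\bW$. Rates and energies in the lower bounds are averaged over the same prior.

\section{The Superpose-and-Fit Scheme}
A sample has $2d$ bits, but once $\bW$ is known it carries only one bit, $\theta_k$, about $\beta$. A device cannot extract this bit, since it does not know $\bW$. The scheme lets $d$ devices share the same $2d$ dimensions, so that the channel averages their hidden bits.

\subsection{Transmission Scheme}
Let $M=1$. Form $G=\lfloor K/d\rfloor$ groups of $d$ devices, and give each group $2d$ channel uses. Every device sends $\xi_k/\sqrt d$ in the slot of its group. Any remaining devices are silent. Under Rayleigh fading, $\En\le2K$ and $n\le2K$.

\subsection{Aggregation Scheme}
Write $(\by_u^\ell;\by_v^\ell)$ for the signal received from group $\ell$. The server treats it as a training sample and computes
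\begin{equation}
\hat\bT_0=\frac1G\sum_{\ell=1}^G\re\{\by_v^\ell(\by_u^\ell)^*\}.
\end{equation}

\subsubsection{First Layer} The server forms $\hat\bW$ by keeping the signs of the entries of $\hat\bT_0$ with magnitude above $1/16$ and setting the other entries to zero. If $\hat\bW$ is not a signed permutation matrix, it outputs $\hat\bT=\mathbf 0$.

\subsubsection{Second Layer} Otherwise it clips $\tr(\hat\bW^\top\hat\bT_0)/d$ to $[0,1]$, calls the result $\hat\tau$, and outputs $\hat\bT=\hat\tau\hat\bW$.

Neither layer uses the channels. We analyze the second layer for general $M$, as needed in Section V.

\begin{lemma}\label{quad}
Let $N$ devices with data \eqref{model}, for any $|\beta|\le1$, send $\sqrt P\xi_k$ simultaneously under Rayleigh fading. Let antenna $m$ receive $\by_m=(\by_{u,m};\by_{v,m})$, and put
\begin{equation}
T=\frac1{MPd}\sum_{m=1}^M\re\{\by_{v,m}^*\bW\by_{u,m}\}.
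\end{equation}
Given the data, $T$ has mean $\sum_k\phi_k$. Moreover,
\begin{equation}\label{var}
\E\Big(T-\sum_k\phi_k\Big)^2\le\frac1M\Big(N\E\phi_1^2+\frac{N^2}d+\frac N{Pd}+\frac1{2P^2d}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bA=\frac12\left[\begin{smallmatrix}\mathbf 0&\bW^\top\\ \bW&\mathbf 0\end{smallmatrix}\right]$. Then $\bA^2=\mathbf I/4$, $\tr\bA=0$ and $\xi_k^\top\bA\xi_k=d\phi_k$. Given the data, the $\by_m$ are i.i.d.\ $\mathcal{CN}(\mathbf 0,\bC)$ with $\bC=\mathbf I+P\sum_k\xi_k\xi_k^\top$. The $m$-th summand of $T$ is $\by_m^*\bA\by_m$. Its conditional mean is $\tr(\bA\bC)=Pd\sum_k\phi_k$, and its conditional variance is
\begin{equation}
\tr(\bA\bC\bA\bC)=P^2\sum_{j,k}(\xi_j^\top\bA\xi_k)^2+PNd+\frac d2 .
\end{equation}
We have $\E\{\xi_k\xi_k^\top\}=\mathbf I+\beta\bA$. Hence, for $j\ne k$,
\begin{equation}
\E(\xi_j^\top\bA\xi_k)^2=\tr\{\bA^2(\mathbf I+\beta\bA)^2\}=\frac d2\Big(1+\frac{\beta^2}4\Big)\le d.
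\end{equation}
Taking expectations and dividing by $MP^2d^2$ gives \eqref{var}.
\end{IEEEproof}

\begin{theorem}\label{ach}
There is an absolute constant $c_0>0$ with the following property. Let $M=1$, let the fading be Rayleigh, and let $d\le c_0K/\ln K$. For every $\bW$ and every $\beta\in[1/4,3/4]$, the superpose-and-fit scheme has risk at most $10/K$.
\end{theorem}
\begin{IEEEproof}
The groups are independent, and $\E\hat\bT_0=\bT$. Given the data, each received entry is $\mathcal{CN}(0,2)$. Each entry of $\hat\bT_0$ is therefore an average of $G$ independent variables with sub-exponential norm bounded by an absolute constant. By Bernstein's inequality \cite[Sec.~2.8]{vershynin}, it deviates from its mean by $1/16$ or more with probability at most $2e^{-cG}$, for an absolute $c>0$.

The nonzero entries of $\bT$ have magnitude at least $1/8$. Hence $\Pr\{\hat\bW\ne\bW\}\le2d^2e^{-cG}$. For small enough $c_0$ we have $d\le K$ and $G\ge c^{-1}\ln(4K^3)$, so this probability is at most $1/(2K)$. The loss never exceeds $(1+3/8)^2<2$, so this event adds at most $1/K$ to the risk.

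When $\hat\bW=\bW$, the loss is at most $(\tilde\tau-\beta/2)^2$, where $\tilde\tau=\tr(\bW^\top\hat\bT_0)/d$. Now $Gd\,\tilde\tau$ is a sum of $G$ independent copies of $T$ with $N=d$ and $P=1/d$. By Lemma~\ref{quad}, each has mean $d\beta/2$ and variance at most $3.5d+d$. Thus $\E(\tilde\tau-\beta/2)^2\le4.5/(Gd)\le9/K$.
\end{IEEEproof}

\begin{remark}
The diagonal terms of $T$ form the sum $\sum_k(g_k^2/M)\phi_k$. As in \texttt{FedCPU}, the weights are nonnegative and depend on the channel. Here, however, no device computes its own update $\phi_k$. The devices send uncoded samples, and we make no privacy claim.
\end{remark}

\section{Limits of Separated Schemes}
When $\bW$ is uniform, $\xi_k$ is uniform on $\{\pm1\}^{2d}$ for every $\beta$. The next lemma shows that a device needs about $\sqrt d$ nats to convey its hidden bit, even to a server that knows $\bW$.

\begin{lemma}\label{fourier}
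Let $\bW$ be uniform. Let $V$ be obtained from one sample $\xi$ through a channel that does not depend on $(\bW,\theta,\beta)$, and put $I=I(\xi;V)$. For $\beta=0$,
\begin{equation}\label{post}
\E\big(\E\{\theta|V,\bW\}\big)^2\le25(I+1)/\sqrt d.
\end{equation}
For $0\le\beta\le3/4$, the Fisher information $J(\beta,\bW)$ of $V$ about $\beta$ satisfies
\begin{equation}\label{fish}
\E_{\bW}J(\beta,\bW)\le100(I+1)/\sqrt d.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{theorem}\label{sep}
Let $d\le K$. In the regression problem, every separated scheme of rate $R$ has Bayes risk at least
\begin{equation}\label{seprisk}
\frac{\sqrt d}{1032\,(K+R)}.
\end{equation}
Every estimator based on the pooled data has Bayes risk at least $1/(12K+632)$.
\end{theorem}
\begin{IEEEproof}
Reveal $\bW$ to the server, and put $\hat\beta=2\tr(\bW^\top\hat\bT)/d$. By the Cauchy--Schwarz inequality, the loss is at least $(\hat\beta-\beta)^2/4$.

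Given $(\bW,U,\beta)$ the descriptions are independent, so their Fisher informations add. Apply \eqref{fish} for each value of $U$. The mean total Fisher information is then at most $100(K+R)/\sqrt d$. Apply Fact 3 for each $(\bW,U)$, and then Jensen's inequality, to obtain
\begin{equation}
\E(\hat\beta-\beta)^2\ge\frac1{100(K+R)/\sqrt d+158}.
\end{equation}
Since $K\ge\sqrt d$, this gives \eqref{seprisk}.

For pooled data, reveal all $\theta_k$ as well. Each has Fisher information $1/(1-\beta^2)\le3$, and Fact 3 gives the second claim.
\end{IEEEproof}

Combining Theorems~\ref{ach} and~\ref{sep} with the rate bounds of Section II gives the following.

\begin{corollary}
Let $M=1$, let the fading be Rayleigh, and let $d=\lfloor c_0K/\ln K\rfloor$ with $K\to\infty$. Blind superposition attains the order of the pooled-data risk with energy $2K$ and $2K$ channel uses. To attain the same order, orthogonal access and digital separation need energy $\Omega(K^{3/2}/\sqrt{\ln K})$. At any fixed SNR they need $\Omega(K^{3/2}/\ln^{3/2}K)$ channel uses.
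\end{corollary}

\begin{remark}
The restriction to one round is needed. If $\bW$ were learned in an earlier round and broadcast, each device could send the sign of $\phi_k$ in one bit. In this problem, superposition takes the place of a round of feedback.
\end{remark}

\section{Limits of Blind Schemes}
\subsection{Simulation by Orthogonal Access}
For $j\ne k$, let $c_{jk}=\hat\bh_k^*\hat\bh_j$. With $\|\cdot\|_2$ denoting the $L^2$ norm of a random variable, define
\begin{align}
\kappa&=\max_{j\ne k}\big\|\E\{c_{jk}\,|\,g_j,g_k\}\big\|_2,\\
\nu&=\max_{j\ne k}\big\|\E\{|c_{jk}|^2\,|\,g_j,g_k\}\big\|_2 .
\end{align}
The first measures the phase coherence between devices, and the second measures their spatial overlap.

In this subsection only, each device may also give the server a free side message $q_k$, which can be any function of its data, its private randomness and $U$. This covers the dithers and normalization scalars of \texttt{FedCPU}. The orthogonal system receives the same side messages.

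\begin{theorem}\label{sim}
Fix any aggregation task and any blind scheme, and let
\begin{equation}\label{L}
L=\max\Big\{1+(K-1)\kappa,\ \sqrt{1+(K-1)\nu}\Big\}.
\end{equation}
If the same encoders send $\sqrt L\,\bx_k$ by orthogonal access, the server can estimate $S$ with mean squared error no larger than that of the blind scheme.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
Identical deterministic channels have $\kappa=1$, and \eqref{L} gives the familiar coherent gain $K$. Call the fading \emph{sign-symmetric} if each $\bh_k$ has the law of $-\bh_k$. Then $\kappa=0$ and $L\le\sqrt K$. Rayleigh fading also has $\nu=1/M$, so that
\begin{equation}
L=\sqrt\lambda,\qquad\lambda=1+\frac{K-1}M .
\end{equation}
For $K=M=30$, the setting of most experiments in \cite{fedcpu}, no code saves more than $1.5$ dB. The theorem limits the saving in energy. It does not limit the saving in bandwidth.
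\end{remark}

\begin{corollary}\label{fishcor}
Let the devices hold independent data from parametric families that are differentiable in quadratic mean, and let the encoders not depend on the parameter. At every parameter value, the Fisher information matrix of the blind system is dominated by that of the orthogonal system in Theorem~\ref{sim}.

In particular, consider the regression problem with $d\le K$, $M=1$, Rayleigh fading and no side messages. Every blind scheme of energy $\En$ has Bayes risk at least $\sqrt d/(1032(K+\sqrt K\En))$.
\end{corollary}
\begin{IEEEproof}
The score of an observation is the conditional expectation of the score of the full data \cite{ly}. In any fixed direction, the full score is a sum of independent centered terms, one per device. Its variance equals the Fisher information of the observation plus the minimum mean squared error in estimating it. The first claim follows from Theorem~\ref{sim} applied to this sum.

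For the second claim, fix $(\bW,\beta)$ and apply the first with $L=\sqrt K$. The orthogonal system is a separated scheme of rate at most $\sqrt K\En$. The proof of Theorem~\ref{sep} uses only a bound on Fisher information, so it applies unchanged.
\end{IEEEproof}

Thus, for $d=\lfloor c_0K/\ln K\rfloor$, the energy of superpose-and-fit is within a factor $O(\sqrt{\ln K})$ of the least possible for any blind code.

\begin{corollary}\label{odd}
Let the fading be sign-symmetric. Suppose that, given $(\bw,U)$, the data and private randomness of each device admit a law-preserving involution with two properties. It changes the signs of $\bx_k$ and of $\phi_k-\E\{\phi_k|\bw\}$, and the new value of $q_k$ is a function of the old one. Then Theorem~\ref{sim} holds with $L=1$.
\end{corollary}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
Corollary~\ref{odd} covers \texttt{FedCPU} when the updates are independent and symmetric about zero. The involution negates the update and the dither. It negates the transmitted lattice point almost surely, negates the reported mean, and preserves the reported standard deviation. Hence no choice of lattice, integer weights or receiver gives an energy gain over sending the same lattice points orthogonally.
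\end{remark}

\subsection{The Square-Root Law}
For an aggregation task, let $\En_{\rm blind}(\gamma)$ and $\En_{\rm orth}(\gamma)$ be the infimal energies that achieve accuracy $\gamma$ by blind superposition and by orthogonal access.

The \emph{evaluation task} has data \eqref{model} with $\beta=0$, a uniform $\bW$ known to the server only, and updates \eqref{phi}. Its aggregate determines the empirical loss of the server's model at every scale $t$, since
\begin{equation}
\frac1{Kd}\sum_k\|\bv_k-t\bW\bu_k\|^2=1-\frac{2tS}K+t^2 .
\end{equation}

\begin{theorem}\label{law}
Let the fading be Rayleigh and $M\le K$. Every aggregation task satisfies $\En_{\rm orth}(\gamma)\le\sqrt\lambda\,\En_{\rm blind}(\gamma)$ for every $\gamma$.

Now fix $0<\gamma<1/2$ and put $\delta=\min\{1,(1/\gamma-2)/10\}$. For $d\ge\max\{K/(M\delta),(112/\gamma)^2\}$, the evaluation task satisfies
\begin{gather}
\frac\gamma{160}\sqrt{MKd}\le\En_{\rm blind}(\gamma)\le2\sqrt{MKd/\delta},\label{eb}\\
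\En_{\rm orth}(\gamma)\ge\frac\gamma{112}K\sqrt d.\label{eo}
\end{gather}
The right side of \eqref{eo} also bounds the rate of every separated scheme of accuracy $\gamma$. Consequently,
\begin{equation}
\frac{\gamma\sqrt\delta}{224}\sqrt{\frac KM}\le\sup_{\rm tasks}\frac{\En_{\rm orth}(\gamma)}{\En_{\rm blind}(\gamma)}\le\sqrt{1+\frac{K-1}M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first claim is Theorem~\ref{sim}.

For the upper bound in \eqref{eb}, use Lemma~\ref{quad} with $N=K$ and $P=(\delta MKd)^{-1/2}$. The energy is $2dPKM=2\sqrt{MKd/\delta}$. By \eqref{phi}, $\E\{S|\bW\}=0$ and $\E\phi_k^2\ge1/4$. Hence \eqref{var} gives
\begin{equation}
\frac{\E(T-S)^2}{\E S^2}\le\frac1M+4\Big(\delta+\delta+\frac\delta2\Big)\le\frac1\gamma-1.
\end{equation}
Since $T-S$ is uncorrelated with $S$, the estimate $\gamma T$ has accuracy at least $\gamma$.

Next consider a separated scheme, and put $I_k=I(\xi_k;V_k|U)$. The pairs $(\xi_k,V_k)$ are independent given $(\bW,U)$. Accuracy $\gamma$ therefore requires
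\begin{equation}
\frac{\gamma K}4\le\sum_k\E\big(\E\{\phi_k|V_k,\bW,U\}\big)^2 .
\end{equation}
We have $\E(\phi_k-\theta_k/2)^2=3/(4d)$. By \eqref{post}, the $k$-th term is at most
\begin{equation}
\frac{25(I_k+1)}{2\sqrt d}+\frac3{2d}\le\frac{14(I_k+1)}{\sqrt d}.
\end{equation}
Thus $R\ge K(\gamma\sqrt d/56-1)\ge\gamma K\sqrt d/112$, and \eqref{rate} gives \eqref{eo}. The lower bound in \eqref{eb} follows from \eqref{eo}, the first claim, and $\lambda\le2K/M$.
\end{IEEEproof}

\begin{remark}
The evaluation task uses a model that the devices do not know. We do not claim that the factor $\sqrt{K/M}$ is attained once the model has been broadcast. The constants in the lower bounds are not optimized, so the gains we prove are statements about large networks.
\end{remark}

\section{Conclusions}
For one round of aggregation over Rayleigh fading, we showed that the largest energy gain of blind superposition over orthogonal access has order $\sqrt{K/M}$, for $M\le K$ and fixed accuracy below $1/2$. With one antenna, this is the square root of the coherent gain. The upper bound holds for all codes and all sums of independent updates. The gain is attained in model evaluation, and up to a factor $O(\sqrt{\ln K})$ in a single-antenna training problem, by sending uncoded data to a quadratic receiver. It remains open whether the same upper bound holds for general nonlinear functions of the data, and how large the gain in bandwidth can be at high SNR.

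\appendices
\section{Proof of Lemma~\ref{fourier}}
Write $(\bW\bu)_i=\sigma_iu_{\pi(i)}$, with uniform signs $\sigma_i$ and a uniform permutation $\pi$. For a set $B$, let $u_B$, $v_B$ and $\sigma_B$ be the products of the corresponding entries. Given $(\bW,\theta)$, the density of $\xi$ with respect to the uniform measure is
\begin{equation}\label{dens}
\prod_{i=1}^d\Big(1+\frac\theta2\sigma_iu_{\pi(i)}v_i\Big)=\sum_{B}\Big(\frac\theta2\Big)^{|B|}\sigma_Bu_{\pi(B)}v_B .
\end{equation}
Its average over $\sigma$ is $1$, so $\xi$ is uniform.

Let $Q$ be the marginal law of $V$, and let $f=f_V$ be the posterior density of $\xi$ given $V$. Write $\hat f(B',B)$ for its Fourier coefficient at $u_{B'}v_B$. By \eqref{dens}, the law of $V$ given $(\bW,\theta)$ has density $\mathsf a+\theta\mathsf b$ with respect to $Q$. Here $\mathsf a$ and $\mathsf b$ are the sums of
\begin{equation}
2^{-|B|}\sigma_B\hat f(\pi(B),B)
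\end{equation}
over even and odd $|B|$, respectively. Note that $|\mathsf b|\le\mathsf a$ and $\E_{\bW}\mathsf a=1$. The left side of \eqref{post} equals
\begin{equation}
\Psi=\E_Q\E_{\bW}\{\mathsf b^2/\mathsf a\},
\end{equation}
with $0/0=0$. Also, $J(\beta,\bW)=\E_Q\{\mathsf b^2/(\mathsf a+\beta\mathsf b)\}\le4\E_Q\{\mathsf b^2/\mathsf a\}$ for $0\le\beta\le3/4$. It is therefore enough to prove \eqref{post}.

\textit{Step 1: Bounded posteriors.} Fix a value of $V$ with $f\le e^t$, where $t\ge1$. We claim that
\begin{equation}\label{claim}
\E_{\bW}\{\mathsf b^2/\mathsf a\}\le5t/\sqrt d .
\end{equation}
The left side is at most $\E_{\bW}\mathsf a=1$, so we may assume $t^2\le d/4$.

We have $\mathsf b^2/\mathsf a\le2\mathsf b^2+2(\mathsf a-1)^2$. This is clear if $\mathsf a\ge1/2$, and otherwise $\mathsf b^2/\mathsf a\le\mathsf a<1/2\le2(\mathsf a-1)^2$. The $\sigma_B$ are orthonormal, and $\pi(B)$ is uniform among the $\binom dj\ge(d/j)^j$ sets of size $j=|B|$. In the notation of Fact 2, this gives
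\begin{equation}\label{levels}
\E_{\bW}\{\mathsf b^2+(\mathsf a-1)^2\}\le\sum_{j=1}^d\Big(\frac j{4d}\Big)^jw_{2j}.
\end{equation}

Since $f$ has mean $1$ and $0\le f\le e^t$, we have $\|f\|_{1+\epsilon}^2\le e^{2\epsilon t}$. For $j\le t$, Fact 2 with $\epsilon=j/t$ gives $w_{2j}\le(et/j)^{2j}$. The $j$-th term of \eqref{levels} is then at most $(2t^2/d)^j$, and these terms sum to at most $4t^2/d$.

For $j>t$, we use $w_{2j}\le\|f\|_2^2\le e^j$. The $j$-th term is then at most $(e/4)^jj/d$, and these terms sum to at most $7/d$. Hence
\begin{equation}
\E_{\bW}\{\mathsf b^2/\mathsf a\}\le\min\{1,22t^2/d\}\le5t/\sqrt d .
\end{equation}

\textit{Step 2: General posteriors.} Let $N=\lceil\max\{0,\ln f_V(\xi)\}\rceil$ and $V'=(V,N)$. Then $V'$ is again obtained from $\xi$ through a channel that does not depend on $(\bW,\theta,\beta)$. By Jensen's inequality, replacing $V$ by $V'$ can only increase $\Psi$. The posterior density given $V'$ is at most $e^t$, where
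\begin{equation}
t=1+N-\ln\Pr\{N|V\}.
\end{equation}

We have $\E\ln f_V(\xi)=I$ and $-f\ln f\le1/e$, so $\E N\le I+1+1/e$. Comparison with the law $2^{-j-1}$ on $j\ge0$ gives $H(N|V)\le\E N+1$. Thus $\E t\le2+2\E N\le2I+5$. Averaging \eqref{claim} gives $\Psi\le25(I+1)/\sqrt d$.

\section{Proofs of Theorem~\ref{sim} and Corollary~\ref{odd}}
Condition on $(\bw,U)$ throughout, and treat one coordinate of $S$ at a time. Center each $\phi_k$. We may assume that the blind estimate $\hat S$ is the conditional mean of $S$ given all that the server observes. The error $e=\hat S-S$ then has mean zero. Norms and inner products of scalar random variables are those of $L^2$.

Let $\omega_k$ consist of the data of device $k$, its private randomness, and $g_k$. The $\omega_k$ are independent. Define $\zeta_k\in\mathbb C^n$ by $\zeta_k^\top=\hat\bh_k^*\bZ$. This is a standard Gaussian vector, independent of all channels and all $\omega_j$. Put
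\begin{equation}
f_k(\zeta_k,\omega_k)=\E\{e\,|\,\zeta_k,\omega_k\}.
\end{equation}
Let $f_{k,r}$ be the component of $f_k$ of Hermite degree $r$ in $\zeta_k$. Let $e_r$ be the component of $e$ of degree $r$ in $\bZ$, with all other variables held fixed.

\textit{Step 1: A single-device decoder.} Put $\bZ_k^\perp=(\mathbf I-\hat\bh_k\hat\bh_k^*)\bZ$. Then
\begin{equation}
\mathbf Y=\hat\bh_k(g_k\bx_k+\zeta_k)^\top+\bZ_k^\perp+\sum_{j\ne k}\bh_j\bx_j^\top .
\end{equation}
Given $(\zeta_k,\omega_k)$, the joint law of $\hat\bh_k$, $\bZ_k^\perp$ and the variables of the other devices depends only on $g_k$. Averaging $\hat S$ over this law therefore gives a function $\psi_k$ of $(g_k\bx_k+\zeta_k,g_k,q_k)$. Since $\E\{S|\zeta_k,\omega_k\}=\phi_k$, we obtain
\begin{equation}\label{psi}
\psi_k(g_k\bx_k+\zeta_k,g_k,q_k)=\phi_k+f_k(\zeta_k,\omega_k).
\end{equation}

\textit{Step 2: The errors are nearly orthogonal.} Put $\lambda_0=1$, $\lambda_1=1+(K-1)\kappa$, and $\lambda_r=1+(K-1)\nu$ for $r\ge2$. We show that
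\begin{equation}\label{bessel}
\sum_k\|f_{k,r}\|^2\le\lambda_r\|e_r\|^2 .
\end{equation}
Fix $j\ne k$. Given the channels, $\zeta_k=c_{jk}\zeta_j+\sqrt{1-|c_{jk}|^2}\,\zeta'$, where $\zeta'$ is standard and independent of $\zeta_j$. There are three cases.

For $r=0$, the variables $f_{k,0}=\E\{e|\omega_k\}$ are independent and centered, so they are orthogonal.

For $r=1$, write $f_{k,1}=\re\{\alpha_k^*\zeta_k\}$ with $\alpha_k=\alpha_k(\omega_k)\in\mathbb C^n$. Then $\|f_{k,1}\|^2=\frac12\E\|\alpha_k\|^2$ and
\begin{equation}
\langle f_{j,1},f_{k,1}\rangle=\tfrac12\re\E\big\{\E\{c_{jk}|g_j,g_k\}\,\alpha_k^*\alpha_j\big\}.
\end{equation}
The vectors $\alpha_j$ and $\alpha_k$ are independent. By the Cauchy--Schwarz inequality, the right side is at most $\kappa\|f_{j,1}\|\|f_{k,1}\|$ in magnitude.

For $r\ge2$, let $n_k(\omega_k)$ be the norm of $f_{k,r}(\cdot,\omega_k)$ under the Gaussian law. Apply \eqref{mehler} with $t=|c_{jk}|$, noting that a phase rotation preserves this law. We obtain
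\begin{equation}
|\langle f_{j,r},f_{k,r}\rangle|\le\E\{|c_{jk}|^2n_jn_k\}\le\nu\|f_{j,r}\|\|f_{k,r}\|.
\end{equation}
The last step conditions on $(\omega_j,\omega_k)$ and uses the independence of $n_j$ and $n_k$.

In each case, $\|\sum_kf_{k,r}\|^2\le\lambda_r\sum_k\|f_{k,r}\|^2$. By Fact 1, each $f_{k,r}$ has degree $r$ in $\bZ$ when the other variables are fixed. By the definition of $f_k$,
\begin{align}
\sum_k\|f_{k,r}\|^2&=\Big\langle e,\sum_kf_{k,r}\Big\rangle=\Big\langle e_r,\sum_kf_{k,r}\Big\rangle\nonumber\\
&\le\|e_r\|\Big(\lambda_r\sum_k\|f_{k,r}\|^2\Big)^{1/2},
\end{align}
which proves \eqref{bessel}.

\textit{Step 3: The orthogonal receiver.} The server observes $\tilde\by_k=\sqrt Lg_k\bx_k+\mathbf z_k$. Averaging over an auxiliary standard Gaussian vector $\mathbf z'$, it computes
\begin{equation}
\hat\phi_k=\E_{\mathbf z'}\,\psi_k\Big(\frac{\tilde\by_k}{\sqrt L}+\sqrt{1-\frac1L}\,\mathbf z',\,g_k,\,q_k\Big).
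\end{equation}
The first argument equals $g_k\bx_k$ plus a standard Gaussian vector independent of $\omega_k$. Hence \eqref{psi} and \eqref{mehler} give
\begin{equation}
\hat\phi_k-\phi_k=\sum_rL^{-r/2}f_{k,r}(\mathbf z_k,\omega_k).
\end{equation}
These errors are centered. They are independent across devices, because the orthogonal links have independent noises. By \eqref{bessel},
\begin{equation}\label{final}
\Big\|\sum_k\hat\phi_k-S\Big\|^2=\sum_{k,r}\frac{\|f_{k,r}\|^2}{L^r}\le\sum_r\frac{\lambda_r}{L^r}\|e_r\|^2 .
\end{equation}
The choice \eqref{L} gives $\lambda_r\le L^r$ for every $r$, so the right side is at most $\|e\|^2$. Summing over coordinates and averaging over $(\bw,U)$ proves Theorem~\ref{sim}.

\textit{Step 4: Odd encoders.} Assume the hypotheses of Corollary~\ref{odd}, and let $\iota_k$ be the involution of device $k$, extended to $\omega_k$ by fixing $g_k$. Apply all the $\iota_k$ and negate $\bZ$. This preserves the joint law and negates $S$. It negates $\mathbf Y$ and maps the side messages bijectively, so it preserves the server's information. It therefore negates $\hat S$ and $e$, and
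\begin{equation}
f_{k,r}(\zeta,\iota_k\omega)=-(-1)^rf_{k,r}(\zeta,\omega).
\end{equation}

Let $j\ne k$. For even $r$, applying $\iota_k$ alone changes the sign of $f_{j,r}f_{k,r}$. For odd $r$, replacing $\bh_k$ by $-\bh_k$ changes its sign, since this negates $\zeta_k$ and fixes $\omega_k$, $\omega_j$ and $\zeta_j$. Both maps preserve the joint law, so $\langle f_{j,r},f_{k,r}\rangle=0$ for all $r$. Thus \eqref{bessel} holds with $\lambda_r=1$, and \eqref{final} with $L=1$ proves Corollary~\ref{odd}.

\end{document}
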